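# A derivative-free method with dimension-free complexity for strongly monotone transforms of nondegenerate symmetric systems of equations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider systems $F(x)=0$ in which $F$ is globally bi-Lipschitz with condition number $\kappa$, and the increments of $F$ agree with those of some unknown gradient map up to a relative error $\theta<1$. This class contains the nondegenerate symmetric systems, the strongly monotone systems, and all linear systems without eigenvalues on the imaginary axis. We give a deterministic derivative-free method that, given $\theta$ and the bi-Lipschitz bounds, reduces the residual by a factor $\varepsilon$ in $\widetilde O(\kappa^{\omega}\log(1/\varepsilon))$ evaluations for each fixed $\theta$, where $\omega=\pi/\arccos\theta$. The bound is independent of the dimension and requires no differentiability of $F$. For fixed $\theta$, the number of stored vectors is polylogarithmic in $\kappa$. For $\kappa>2$ and large dimension, every deterministic method needs $\Omega((\kappa/2)^{\omega/2}\log(1/\varepsilon))$ evaluations, and at $\theta=1$ no such method has a dimension-free bound. Thus the threshold is sharp, and the exponent is determined within a factor of two for every $\theta<1$.

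**Keywords:** Systems of equations; Derivative-free methods; Nonsymmetric Jacobian; Global convergence; Worst-case complexity.

## 1 Introduction

We study the system

$$F(x)=0,\tag{1}$$

where $F:\mathbb R^n\to\mathbb R^n$ is available only through its values. The norm is Euclidean. For large $n$, even one finite-difference Jacobian may be too expensive. The basic question is therefore which systems can be solved with a number of evaluations that does not grow with $n$.

The DF-SANE method of La Cruz, Martínez and Raydan [7] moves along $\pm F(x)$ with the step-length of Barzilai and Borwein [2]. Cheng and Chen [3] adapted this approach to symmetric systems, that is, to gradient maps. Arzani and Peyghami [1], also for symmetric systems, combined DF-SANE with a dwindling filter. Their line search analysis yields limit points with $\langle J^TF,F\rangle=0$, where $J$ is the Jacobian. Such a point is a root when $J$ is definite, but need not be one otherwise. Grapiglia and Chorobura [5] proved evaluation bounds for related methods under a Lipschitz Jacobian, with a linear rate in the strongly monotone case.

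Recently, Su, Zhang and Zhao [14] obtained a dimension-free bound for symmetric indefinite systems. If $F$ is a gradient and

$$\mu\|x-x'\|\le\|F(x)-F(x')\|\le L\|x-x'\|\qquad\text{for all }x,x',\tag{2}$$

then $O(\kappa^2\log(1/\varepsilon))$ evaluations suffice, where $\kappa=L/\mu$. Their merit function is built from the potential of $F$. Condition (2) alone cannot give such a bound, because an orthogonal linear system may need a number of evaluations of order $n$; see [11] and Theorem 3.

Residual steps break down well before that extreme. Let $F(x)=\operatorname{diag}(B,-B)x$ with $B=\begin{pmatrix}1&-1\\1&1\end{pmatrix}$, so that $\kappa=1$. A step $x\mapsto x+\tau F(x)$ multiplies the product of the norms of the two blocks of $F$ by $|1-2i\tau^2|\ge1$. If both blocks are initially nonzero, no choice of real step-lengths converges, whatever filter or line search is used.

We replace symmetry by the following condition: there is a $C^1$ function $h$ such that

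$$\big\|F(x)-F(x')-\big(\nabla h(x)-\nabla h(x')\big)\big\|\le\theta\,\|F(x)-F(x')\|\qquad\text{for all }x,x'.\tag{3}$$

The function $h$ need not be convex, and the method has no access to it. Symmetric systems correspond to $\theta=0$, and the example above has $\theta=1/\sqrt2$. Every map satisfies (3) with $\theta=1$ and $h=0$.

Our main result is that every $\theta<1$ is enough. Put

$$\omega=\frac{\pi}{\arccos\theta}.$$

Under (2) and (3), with $\mu,L,\theta$ known and $\kappa>2$, the dimension-free deterministic complexity of reducing $\|F\|$ by a factor $\varepsilon$ lies between

$$\kappa^{\omega/2}\log(1/\varepsilon)\qquad\text{and}\qquad\kappa^{\omega}\log(1/\varepsilon),$$

up to factors depending on $\theta$ and, in the upper bound, a power of $\log\kappa$. At $\theta=0$ this recovers the bound of [14] up to logarithms. To our knowledge, no dimension-free bound was known for this nonlinear class when $\theta>0$.

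The method moves a pair of points along the difference of their residuals. Such differences go back to Li and Fukushima [9], and a pair of points is also central in [14]. The new ingredient is the rule for the vector joining the two points. It is a fractional sum of past residual increments, whose order is matched to $\theta$.

The analysis uses a frequency-domain multiplier in the tradition of Zames and Falb [15]; see [8] for such arguments in optimization. The weights are those of discrete fractional calculus [10], and their compression by exponentials is a standard device; see [6]. The lower bound combines the potential-theoretic view of Krylov methods [4] with a resisting oracle as in [12].

Section 2 describes the problem class and the algorithm. Section 3 proves the upper bound, Section 4 proves the lower bounds, and Section 5 concludes.

## 2 The new algorithm

We first identify the systems covered by (3).

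**Proposition 1.** *Let $F$ satisfy (2).*

(i) *Condition (3) holds for some $\theta<1$ if and only if $F=\Theta\circ\nabla h_0$ for some $C^1$ function $h_0$ and some Lipschitz, strongly monotone map $\Theta$.*

(ii) *Condition (3) holds if $F-\nabla h$ is $\theta\mu$-Lipschitz.*

(iii) *If $F(x)=Ax-b$, then (3) holds for some $\theta<1$ if and only if $A$ has no eigenvalue on the imaginary axis.*

*Proof.* Write $\Delta$ for the increment between two points.

(i) Let $\Theta$ be $m_1$-strongly monotone and $m_2$-Lipschitz. Then

$$\|\Delta F-m_1\Delta\nabla h_0\|^2\le\|\Delta F\|^2-m_1^2\|\Delta\nabla h_0\|^2\le(1-m_1^2/m_2^2)\|\Delta F\|^2 .$$

Conversely, $F$ is bijective by (2) and invariance of domain. By (3), $\nabla h\circ F^{-1}$ is the identity plus a contraction. It therefore has a Lipschitz, strongly monotone inverse $\Theta$.

(ii) This is immediate from (2).

(iii) If (3) holds, then $\nabla h$ is Lipschitz and has a symmetric derivative $S$ at some point. Thus $\|(A-S)v\|\le\theta\|Av\|$ for all $v$, so $A^TS+SA\succ0$. An eigenvector for an imaginary eigenvalue would give $v^*(A^TS+SA)v=0$, which is impossible. Conversely, if $A$ has no imaginary eigenvalue, then $A^TS+SA\succ0$ for some real symmetric $S$ [13]. Take $h(x)=\tau x^TSx$ with small $\tau>0$. □

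For example, (i) covers $F_i=\varphi_i(\partial_ih_0)$ for unknown functions $\varphi_i$ with slopes in a compact interval of $(0,\infty)$. This is a symmetric system whose equations have been rescaled separately and nonlinearly.

Fix $\sigma\in(0,1-\theta)$ and set

$$s=\frac2\pi\arccos(\theta+\sigma)\in(0,1),\qquad\eta=\frac\sigma4,\qquad\beta=\frac{\sigma^2}{40},\qquad M=\Big\lceil\big(600\,\kappa\,\sigma^{-5/2}\big)^{2/s}\Big\rceil.\tag{4}$$

Define $c_j$, $b_j$ and $B_t$ by

$$(1-\zeta)^{-s}=\sum_{j\ge0}c_j\zeta^j,\qquad(1-\zeta)^{s-1}=\sum_{j\ge0}b_j\zeta^j,\qquad B_t=\sum_{j=0}^tb_j .$$

The numbers $b_j=\prod_{i=1}^j(1-s/i)$ are positive and decreasing. The algorithm may use any real weights $a_j$ with

$$\sum_{j=0}^M|a_j-c_j|\le1.\tag{5}$$

The choice $a_j=c_j$ is allowed, and Lemma 1 gives a more economical one. Superscripts number the outer iterates and subscripts the inner ones.

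**Algorithm 1.** *A long-memory derivative-free method*

**Step 0.** Given $x^0$, $\varepsilon\in(0,1)$, $\mu$, $L$, $\theta$ and $\sigma$, compute (4), choose weights satisfying (5), and set $k=0$.

**Step 1.** If $\|F(x^k)\|\le\varepsilon\|F(x^0)\|$, stop.

**Step 2.** Set $x_0=x^k$, $y_0=F(x_0)/L$ and $u_0=\beta y_0/B_M$.

**Step 3.** For $t=0,\dots,M-1$, compute

$$\begin{aligned}
d_t&=y_t-F(x_t-u_t)/L,\\
u_{t+1}&=u_0+\beta\sum_{j=1}^ta_{t-j}(y_j-y_{j-1}),\\
x_{t+1}&=x_t-\eta d_t+u_{t+1}-u_t,\\
y_{t+1}&=F(x_{t+1})/L .
\end{aligned}$$

**Step 4.** Let $x^{k+1}$ be a point of smallest residual norm among $x_0,\dots,x_M$. Increase $k$ by one and go to Step 1.

**Lemma 1.** *There are weights satisfying (5) of the form $a_j=\sum_{i=1}^I\pi_i\rho_i^{\,j}$, with $\pi_i\ge0$, $\rho_i\in[0,1]$ and $I=O(\log^2M)$. With these weights, Algorithm 1 stores $O(\log^2M)$ vectors.*

*Proof.* We have $c_j=\int_0^1\rho^j\,d\nu(\rho)$, where $\nu$ is the beta distribution with parameters $s$ and $1-s$. Let $m=\lceil2\log_2(M+3)\rceil$.

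On each interval $[1-2^{-l},1-2^{-l-1}]$, $0\le l<m$, replace $\nu$ by its $m$-point Gauss rule. The disc centred at the midpoint, with radius three times the half-length, lies in the closed unit disc. By Cauchy's estimates, $\rho^j$ is within $\frac32\,3^{-m}$ of a polynomial of degree less than $m$ on the interval. The total quadrature error is therefore at most $3^{1-m}$.

Move the remaining mass, which lies in $[1-2^{-m},1]$, to the point $1$. This adds an error of at most $j2^{-m}$. Hence $|a_j-c_j|\le(M+3)2^{-m}$ for $j\le M$, which gives (5).

For each $i$, the vector $\sum_{j\le t}\rho_i^{\,t-j}(y_j-y_{j-1})$ obeys a one-term recurrence in $t$. This proves the storage claim. □

## 3 Convergence analysis

We work under the following assumptions.

**A1.** $F$ satisfies (2) with $0<\mu\le L$.

**A2.** $F$ satisfies (3) with $0\le\theta<1$.

After dividing $F$ and $h$ by $L$, we may assume that $L=1$ and $\mu=1/\kappa$. Then $\|\Delta\nabla h\|\le2\|\Delta F\|\le2\|\Delta x\|$, and so

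$$|h(x')-h(x)-\langle\nabla h(x),x'-x\rangle|\le\|x'-x\|^2.\tag{6}$$

Fix one outer iteration. For the analysis only, perform Step 3 once more, and put $T=M+1$. For $1\le t\le T$, let

$$v_t=y_t-y_{t-1},\qquad q_t=\nabla h(x_t)-\nabla h(x_{t-1}),$$

and set $v_t=q_t=0$ for all other integers $t$. Define

$$r_t=\sum_{j\ge0}c_jv_{t-j}.$$

### 3.1 Analysis of the memory term

Integrals in this subsection are over the unit circle with normalized measure. For a finitely supported sequence, write $\hat v(\zeta)=\sum_tv_t\zeta^t$.

The function $H(\zeta)=(1-\zeta)^{-s}$ is integrable on the circle. Its Fourier coefficients are $c_j$ for $j\ge0$ and zero for $j<0$. Since $|\arg(1-\zeta)|\le\pi/2$,

$$\operatorname{Re}H\ge\cos(\pi s/2)\,|H|=(\theta+\sigma)|H|.\tag{7}$$

Put $E=\int|H|\,\|\hat v\|^2$. The next lemma applies (3) to all pairs of inner iterates, and not only to consecutive ones.

**Lemma 2.** *Under A1 and A2,*

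$$\sum_{t=1}^T\langle q_t,r_t\rangle\ge\sigma E.$$

*Proof.* We first show that there are numbers $\gamma_l\ge0$ with

$$|1-\zeta|^{2-s}=\sum_{l\ge1}\gamma_l\,|1-\zeta^l|^2\qquad(|\zeta|=1).\tag{8}$$

The binomial series gives $(1-c)^{1-s/2}=\sum_{j\ge1}\lambda_j(1-c^j)$ on $[-1,1]$, with $\lambda_j>0$ and $\sum_j\lambda_j=1$. Take $\zeta=e^{i\xi}$ and $c=\cos\xi$. Each power $c^j$ is a convex combination of the functions $\cos l\xi$, $0\le l\le j$. Since $2(1-\cos l\xi)=|1-\zeta^l|^2$, identity (8) follows.

Let $g_t=v_t-q_t$. Extend the trajectory by $x_t=x_0$ for $t<0$ and $x_t=x_T$ for $t>T$. Applying (3) to $x_t$ and $x_{t-l}$ gives

$$\|g_t+\dots+g_{t-l+1}\|\le\theta\,\|v_t+\dots+v_{t-l+1}\|.$$

Square and sum over $t$. By Parseval's identity,

$$\int\frac{|1-\zeta^l|^2}{|1-\zeta|^2}\,\|\hat g\|^2\le\theta^2\int\frac{|1-\zeta^l|^2}{|1-\zeta|^2}\,\|\hat v\|^2 .$$

Multiplying by $\gamma_l$ and summing over $l$ yields $\int|H|\,\|\hat g\|^2\le\theta^2E$. The Cauchy–Schwarz inequality now gives

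$$\Big|\sum_t\langle g_t,r_t\rangle\Big|\le\int|H|\,\|\hat v\|\,\|\hat g\|\le\theta E.$$

On the other hand, by (7),

$$\sum_t\langle v_t,r_t\rangle=\int(\operatorname{Re}H)\|\hat v\|^2\ge(\theta+\sigma)E.$$

Subtracting proves the lemma. □

**Lemma 3.** *We have $\|r_T\|^2\le E/\sigma$ and $\|y_T-y_0\|^2\le2T^{1-s}E$.*

*Proof.* Since $\int\operatorname{Re}H=c_0=1$, inequality (7) gives $\int|H|\le1/\sigma$. The first bound follows from $r_T=\int H\hat v\,\zeta^{-T}$ and the Cauchy–Schwarz inequality.

For the second, let $\chi_t=1$ for $1\le t\le T$, and let $\chi_t$ decrease linearly to zero in $T$ steps on either side. Then $\sum_t\chi_t^2\le2T$ and $\sum_t(\chi_t-\chi_{t-1})^2=2/T$. Hölder's inequality gives

$$\int|1-\zeta|^s|\hat\chi|^2\le(2/T)^{s/2}(2T)^{1-s/2}=2T^{1-s}.$$

Since $y_T-y_0=\sum_t\chi_tv_t$, we obtain

$$\|y_T-y_0\|^2\le E\int|H|^{-1}|\hat\chi|^2\le2T^{1-s}E.\qquad\square$$

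### 3.2 Analysis of one outer iteration

Write $e=u_0$ and $w_t=u_{t+1}-u_t$, and define

$$D=\eta^2\sum_{t=0}^{T-1}\|d_t\|^2,\qquad V=\sum_{t=1}^T\|v_t\|^2,\qquad W=\sum_{t=0}^{T-1}\|w_t\|^2 .$$

**Lemma 4.** *Under A1 and A2,*

$$\sum_{t=0}^M\|e+\beta r_t\|^2\le10824\,\kappa^2\sigma^{-5}\,T^{1-s}\|e\|^2 .$$

*Proof.* We begin with the errors caused by the approximate weights and by the one-step delay in $u_t$. For $t\le T-1$, let $\tilde r_t=\sum_{j=1}^ta_{t-j}v_j$, with empty sums equal to zero. By (5) and Young's convolution inequality,

$$\sum_{t\le T-1}\|\tilde r_t-r_t\|^2\le V.$$

Since $|1-\zeta|^{1-s}\le2$ on the circle, we also have $\sum_t\|r_t-r_{t-1}\|^2\le4V$. Now $u_t=e+\beta\tilde r_{t-1}$ for $0\le t\le T$. Putting $\delta_t=\tilde r_{t-1}-r_t$, we obtain

$$u_t=e+\beta r_t+\beta\delta_t,\qquad\sum_{t=0}^T\|\delta_t\|^2\le9V,\qquad W\le16\beta^2V.\tag{9}$$

Moreover, $\|v_{t+1}\|\le\|w_t-\eta d_t\|$, so $V\le2W+2D$. As $\beta\le1/40$, this gives

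$$V\le2.05\,D.\tag{10}$$

Next we derive an energy inequality. Let $z_t=x_t-u_t$, so that $z_{t+1}=z_t-\eta d_t$ and $d_t=F(x_t)-F(z_t)$. By (3),

$$\langle\nabla h(x_t)-\nabla h(z_t),d_t\rangle\ge(1-\theta)\|d_t\|^2\ge4\eta\|d_t\|^2 .$$

Apply (6) to both trajectories, and use $\|w_t-\eta d_t\|^2\le2\|w_t\|^2+2\eta^2\|d_t\|^2$. This gives

$$\big[h(x_{t+1})-h(z_{t+1})\big]-\big[h(x_t)-h(z_t)\big]\le\langle\nabla h(x_t),w_t\rangle-\eta^2\|d_t\|^2+2\|w_t\|^2 .$$

Define

$$R_t=h(x_t)-h(z_t)-\langle\nabla h(x_t),u_t\rangle.$$

Then $|R_t|\le\|u_t\|^2$ by (6), and

$$R_{t+1}-R_t\le-\eta^2\|d_t\|^2+2\|w_t\|^2-\langle q_{t+1},u_{t+1}\rangle .$$

Summing over $0\le t<T$ yields

$$D+\sum_{t=1}^T\langle q_t,u_t\rangle\le2W+\|e\|^2+\|u_T\|^2.\tag{11}$$

By (3), $\|q_t\|\le2\|v_t\|$ and $\|\sum_tq_t\|\le2\|y_T-y_0\|$. Hence (9) and Lemmas 2 and 3 give

$$\begin{aligned}
\sum_{t=1}^T\langle q_t,u_t\rangle&\ge-2\|e\|\sqrt{2T^{1-s}E}+\beta\sigma E-6\beta V,\\
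\|u_T\|^2&\le3\|e\|^2+3\beta^2E/\sigma+27\beta^2V .
\end{aligned}$$

Insert these bounds in (11). By (9) and (10), the terms containing $V$ or $W$ add up to at most $(6\beta+59\beta^2)V\le D/2$. Also $3\beta^2/\sigma\le\beta\sigma/2$. Therefore

$$\frac D2+\frac{\beta\sigma}2E\le4\|e\|^2+2\|e\|\sqrt{2T^{1-s}E}\le4\|e\|^2+\frac{\beta\sigma}2E+\frac{4T^{1-s}}{\beta\sigma}\|e\|^2 .$$

It follows that $D\le328\,\sigma^{-3}T^{1-s}\|e\|^2$.

Finally, A1 gives $\|u_t\|\le\kappa\|d_t\|$. Using (9) and (10) once more,

$$\sum_{t=0}^M\|e+\beta r_t\|^2\le\frac{2\kappa^2}{\eta^2}D+18\beta^2V\le33\,\kappa^2\sigma^{-2}D .$$

Since $33\cdot328=10824$, the lemma follows. □

**Theorem 1.** *Let A1 and A2 hold. Then Algorithm 1 satisfies*

$$\|F(x^{k+1})\|\le\tfrac34\|F(x^k)\|.$$

*For every dimension and every starting point, it stops after at most $1+2M\lceil\log_{4/3}(1/\varepsilon)\rceil$ evaluations of $F$. Without the stopping test, its iterates converge R-linearly to the unique solution of (1).*

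*Proof.* The identity $(1-\zeta)^{s-1}(1-\zeta)^{-s}=(1-\zeta)^{-1}$ shows that

$$y_t-y_0=\sum_{j=0}^tb_jr_{t-j}.$$

Put $f_t=\sum_{j=0}^tb_j(e+\beta r_{t-j})$. Since $e=\beta y_0/B_M$, we get

$$y_t=\Big(1-\frac{B_t}{B_M}\Big)y_0+\frac{f_t}\beta.\tag{12}$$

By Young's inequality and Lemma 4,

$$\sum_{t=0}^M\|f_t\|^2\le B_M^2\sum_{t=0}^M\|e+\beta r_t\|^2\le10824\,\kappa^2\sigma^{-5}T^{1-s}\beta^2\|y_0\|^2 .$$

The interval $[M/2,M]$ contains at least $T/2$ integers, and $T^s\ge600^2\kappa^2\sigma^{-5}$ by (4). Hence some $t$ in this interval satisfies

$$\frac{\|f_t\|^2}{\beta^2}\le\frac{21648}{360000}\|y_0\|^2\le\frac1{16}\|y_0\|^2 .$$

The $b_j$ are positive and decreasing, so $B_M/2\le B_t\le B_M$ for this $t$. Now (12) gives $\|y_t\|\le\frac34\|y_0\|$.

Each outer iteration uses $2M$ new evaluations, which gives the stated count. By A1, $\|x^{k+1}-x^k\|\le2\|F(x^k)\|/\mu$. The iterates therefore converge R-linearly to a root, and A1 shows that this root is unique. □

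**Corollary 1.** *Let A1 and A2 hold, and let $\varepsilon\le1/2$. Put $\ell=\log\big(3\kappa/(1-\theta)\big)$ and $\sigma=(1-\theta)/(2\ell)$. Then Algorithm 1 uses at most*

$$\left(C\kappa\Big(\frac{\ell}{1-\theta}\Big)^{5/2}\right)^{\omega}\log\frac1\varepsilon$$

*evaluations, where $C$ is an absolute constant. With the weights of Lemma 1, it stores $O(\omega^2\ell^2)$ vectors.*

*Proof.* The function $\arccos$ is concave on $[0,1]$ and vanishes at $1$. Thus

$$\arccos(\theta+\sigma)\ge\Big(1-\frac1{2\ell}\Big)\arccos\theta.$$

Since $\ell\ge1$, this gives $2/s\le\omega(1+1/\ell)$. The number $X=600\kappa\sigma^{-5/2}$ satisfies $\log X=O(\ell)$, so $X^{1/\ell}=O(1)$. Consequently $M\le(C'X)^\omega$ for an absolute constant $C'$. Apply Theorem 1 and Lemma 1. □

**Remark 1.** The proof treats each outer iteration separately. Before Step 2, one may run any heuristic for up to $M$ evaluations, for instance the filter method of [1], and keep the best point found. The evaluation bound at most doubles.

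## 4 Lower bounds

A deterministic method chooses points $x^1,x^2,\dots$ as arbitrary functions of the values of $F$ at the earlier points. Its output counts as one of these points. By translation, we may take $x^0=0$.

Let $0\le\theta<1$, $\kappa>2$ and $\alpha=\omega/2\ge1$. Define

$$\Omega=\{z\in\mathbb C:\ 1/\kappa\le|z|\le1,\ |\operatorname{Im}z|\le\theta|z|\}.$$

**Lemma 5.** *Every polynomial $P$ of degree at most $k$ with $P(0)=1$ satisfies*

$$\max_\Omega|P|\ge\exp\big(-10k(2/\kappa)^\alpha\big).$$

*Proof.* Let $\psi=\log^+(|P|/\max_\Omega|P|)$. This function is subharmonic and vanishes on $\Omega$.

Bernstein's growth inequality states that a polynomial of degree $k$, bounded by one on $[-1,1]$, is bounded by $|w+\sqrt{w^2-1}|^k$ at $w\in\mathbb C$, with the larger branch taken. Apply it to $[1/2,1]\subset\Omega$ with $w=4z-3$. This gives $\psi\le k\log15$ on the unit disc.

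Let $\Psi=\max_{|z|\le2/\kappa}\psi$, which is attained on the circle $|z|=2/\kappa$. The part of the annulus $1/\kappa<|z|<1$ outside $\Omega$ consists of two sectors of opening $\pi/\alpha$, and $\psi$ vanishes on their straight sides.

In the upper unit half-disc, the harmonic measure of the arc at $w$ is

$$\frac2\pi\arg\frac{1+w}{1-w}\le\frac4\pi|w|.$$

Transfer this estimate to the two sectors by rotation and power maps, using an inversion for the inner arcs. The maximum principle gives

$$\psi(z)\le\frac4\pi\Big(k|z|^\alpha\log15+\Psi\,(\kappa|z|)^{-\alpha}\Big).$$

On $|z|=2/\kappa$, this implies

$$\Psi\le\frac4\pi k(2/\kappa)^\alpha\log15+\frac2\pi\Psi.$$

Since $4\log15/(\pi-2)<10$ and $\psi(0)\le\Psi$, the lemma follows. □

**Theorem 2.** *Let $0\le\theta<1$, $\kappa>2$ and $k\ge1$. For all sufficiently large $n$ and every deterministic method, there is an affine map satisfying A1 and A2 with these parameters for which*

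$$\min_{0\le j\le k}\|F(x^j)\|\ge\exp\big(-10k(2/\kappa)^{\omega/2}\big)\,\|F(x^0)\|.$$

*Hence any dimension-free deterministic evaluation bound is at least $\frac1{10}(\kappa/2)^{\omega/2}\log(1/\varepsilon)$.*

*Proof.* Put $\varrho=\exp(-10k(2/\kappa)^\alpha)$. By Lemma 5 and the minimax theorem, there is a probability measure $\nu$ on $\Omega$ such that

$$\int|P|^2\,d\nu\ge\varrho^2\tag{13}$$

for every real polynomial $P$ of degree at most $k$ with $P(0)=1$. Only finitely many moments of $\nu$ occur in (13). By Carathéodory's theorem, we may take $\nu$ finitely supported. Since $|P(\bar z)|=|P(z)|$, we may also make it invariant under conjugation. Its support has $m$ points, and $m>k$, since otherwise an admissible $P$ would vanish on it.

Let $A$ be multiplication by $z$ on the real polynomials in $L^2(\nu)$. It is a real normal operator on an $m$-dimensional space, with spectrum in $\Omega$. Therefore

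$$\|v\|/\kappa\le\|Av\|\le\|v\|,\qquad\tfrac12\|(A-A^T)v\|\le\theta\|Av\|.$$

Let $e_1,\dots,e_m$ be the Gram–Schmidt basis obtained from $1,z,\dots,z^{m-1}$. In this basis $A$ is upper Hessenberg.

Let $n\ge m+k$. For a matrix $U$ with orthonormal columns $U_1,\dots,U_m\in\mathbb R^n$, define

$$F(x)=UAU^Tx+(I-UU^T)x-U_1.\tag{14}$$

This map satisfies A1 with $L=1$ and $\mu=1/\kappa$. It satisfies A2 when $\nabla h$ is the symmetric part of its linear term.

We choose the columns as the method runs. After $x^j$ has been selected, take $U_{j+1}$ orthogonal to $U_1,\dots,U_j$ and to $x^1,\dots,x^j$. Choose any columns left at the end orthogonal to all the points $x^j$. Then $U^Tx^j\in\operatorname{span}\{e_1,\dots,e_j\}$, and $F(x^j)$ depends only on $U_1,\dots,U_{j+1}$. All answers are therefore consistent with the final map.

Moreover, $U^TF(x^j)=-P(A)e_1$ for a real polynomial $P$ of degree at most $j$ with $P(0)=1$. By (13), $\|F(x^j)\|\ge\varrho$, while $\|F(x^0)\|=1$. □

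**Theorem 3.** *For every $n\ge3$ and every deterministic method, there is an affine map satisfying (2) with $\mu=L=1$, and (3) with $\theta=1$ and $h=0$, such that*

$$\|F(x^j)\|\ge\|F(x^0)\|>0\qquad\text{for all }j\le(n-1)/2.$$

*Proof.* Let $k=\lfloor(n-1)/2\rfloor$ and $m=k+1$. Use the construction (14) with the cyclic shift $Ae_i=e_{i+1}$, $Ae_m=e_1$. The linear part of $F$ is orthogonal. For $j\le k$, the vector $AU^Tx^j$ is orthogonal to $e_1$, so $\|F(x^j)\|\ge1=\|F(x^0)\|$. □

**Remark 2.** Proposition 1(ii) and Theorems 1 and 3 determine exactly how far a map satisfying (2) may be from a gradient. Lipschitz distance at most $\theta\mu$, for any fixed $\theta<1$, permits a dimension-free bound that is polynomial in $\kappa$. Distance $\mu$ permits no dimension-free deterministic bound.

## 5 Conclusion

For globally bi-Lipschitz systems, dimension-free solution without derivatives does not require a symmetric Jacobian. It suffices that the increments of $F$ approximate those of some gradient with relative error less than one. This threshold is sharp, and the class includes systems on which no sequence of residual steps converges.

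A factor of two remains between the exponents in Corollary 1 and Theorem 2. The lower bound uses only affine maps, and we do not determine whether nonlinear maps attain the exponent $\omega$. The constants in Algorithm 1 are large, and we report no numerical experiments. When $F$ is known to be strongly monotone, the methods designed for that case have much better bounds.
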